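# Dimension-free convergence exponents for the regularization of piecewise affine second-order cone complementarity problems with the Cartesian $P_0$-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of Tikhonov regularization for the second-order cone complementarity problem with the Cartesian $P_0$-property. Let $\ell$ be the number of cones of dimension at least three, and suppose that the solution set is nonempty and bounded. For piecewise affine mappings, and for analytic mappings satisfying a stability condition on the Jacobian, we prove that the regularized solution is a convergent power series in $\varepsilon^{1/N}$ with $N\le 2\cdot4^\ell$. It therefore tends to a solution with an exponent that does not depend on the dimension. Affine examples show that this exponent cannot exceed $3^{-\ell}$. For monotone piecewise affine mappings and $\ell\ge1$, the optimal exponent is exactly $1/(2^{\ell+2}-4)$. The rates carry over to the inexact regularization algorithm under explicit tolerances. We also show that a bounded path need not converge for a $C^\infty$ mapping, which answers a question of Pan and Chen.

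*Keywords:* Second-order cone complementarity problem; Tikhonov regularization; Cartesian $P_0$-property; Convergence rate; Puiseux series

## 1. Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem SOCCP($F$) asks for a vector $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}$ and $\mathcal K^1=\mathbb R_+$. We denote the solution set by $\mathcal S^*$ and the number of nonpolyhedral factors by

$$\ell:=\#\{i: n_i\ge3\}.$$

Tikhonov regularization replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$ and follows the solution $x(\varepsilon)$ of SOCCP($F_\varepsilon$) as $\varepsilon\downarrow0$.

Pan and Chen [10], extending work of Facchinei and Kanzow [5], analysed this method for $C^1$ mappings with the Cartesian $P_0$-property and a growth condition, called Condition A. Their main convergence results [10, Theorems 4.2 and 5.1] say that exact and inexact regularized solutions approach $\mathcal S^*$ when this set is nonempty and bounded. They give no rate, and they leave open whether a bounded path has a limit.

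Several refinements are available. Condition A and differentiability can be removed by the theory of $P_0$-functions and weak univalence [6,11], as we recall in Proposition 2.1. On the nonnegative orthant, Sznajder and Gowda [13] treated convergence of the whole path for polynomial mappings, and Tseng [14] estimated the distance from the path to its limit. For convex feasibility problems over second-order cones, there are error bounds whose exponents depend only on the number of cones [7,8]. For the central path of semidefinite optimization, Basu and Mohammad-Nezhad [1,2] used real algebraic geometry to bound the rate and the Puiseux denominators; see also [9]. The bounds in [1,2] are exponential in the size of the problem.

We know of no earlier dimension-free exponent for the Cartesian $P_0$ class over second-order cones. Error bounds alone cannot supply one, because their exponents in this class can be arbitrarily small even when $\ell=1$ (Example 4.3).

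In this paper we prove the following results for mappings with the Cartesian $P_0$-property and a nonempty bounded solution set.

(a) If $F$ is piecewise affine, or is analytic and satisfies Condition B of Section 2, then $x(\varepsilon)$ is a power series in $\varepsilon^{1/N}$ with $N\le2\cdot4^\ell$. In particular, for some $\bar x\in\mathcal S^*$,
$$\|x(\varepsilon)-\bar x\|=O\big(\varepsilon^{1/(2\cdot4^\ell)}\big).$$
No exponent larger than $3^{-\ell}$ is valid for all affine $F$.

(b) If $F$ is monotone and piecewise affine and $\ell\ge1$, the exponent improves to $1/(2^{\ell+2}-4)$. This value is optimal for every $\ell$.

(c) In cases (a) and (b), the whole sequence generated by the inexact algorithm of [10] converges if its tolerances satisfy $\tau_k=o(\varepsilon_k^{2m})$. The condition $\tau_k=O(\varepsilon_k^{2m})$ is not sufficient.

(d) For $F$ of class $C^\infty$ the path may have no limit. Hence (a) requires some hypothesis beyond those of [10].

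The exponents in (a) and (b) are independent of the dimensions of the cones and of the number of polyhedral factors. The constants in the $O$-terms depend on the problem.

Section 2 collects the background. Section 3 proves the expansion in (a) by rotating $\varepsilon$ in the complex plane. Section 4 proves (b) and gives the lower bounds and the counterexample (d). Section 5 treats the inexact algorithm, and Section 6 states what remains open.

We write $x=(x_1,\dots,x_m)$ and $F=(F_1,\dots,F_m)$ with blocks in $\mathbb R^{n_i}$. The projection onto $\mathcal K$ is denoted by $[\cdot]_+$ and the imaginary unit by $\mathbf i$. Positive semidefinite and positive definite matrices need not be symmetric.

## 2. Preliminaries

**Definition 2.1.** A mapping $F$ has the *Cartesian $P_0$-property* if, whenever $x\ne x'$, some index $i$ satisfies
$$x_i\neq x_i'\quad\text{and}\quad\langle x_i-x_i',F_i(x)-F_i(x')\rangle\ge0.$$
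A matrix has this property if the linear mapping it defines has it.

Monotone mappings have this property. So do *triangular* mappings, by which we mean that each $F_i$ depends only on $x_1,\dots,x_i$ and is monotone in $x_i$. For these, take the first block in which $x$ and $x'$ differ.

A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. The natural residual and the Fischer–Burmeister merit function are

$$R_\varepsilon(x):=x-[x-F_\varepsilon(x)]_+,\qquad \Psi_\varepsilon(x):=\frac12\sum_{i=1}^m\|\phi_{\rm FB}(x_i,F_{\varepsilon,i}(x))\|^2.$$

Here $\phi_{\rm FB}(a,b)=(a^2+b^2)^{1/2}-a-b$, with squares and square roots taken in the Jordan algebra of the cone. Parts (a)–(c) of the next statement are standard. Part (d) follows from the inequality $(2-\sqrt2)\|a-[a-b]_+\|\le\|\phi_{\rm FB}(a,b)\|$ of [3].

**Property 2.1.**

(a) *Two complementary pairs $(x,y)$ and $(x',y')$ satisfy $\langle x_i-x_i',y_i-y_i'\rangle\le0$ for all $i$.*

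(b) *If $(x,y)$ is complementary and $x_i,y_i\neq0$, then $n_i\ge2$, $x_i=\rho(1,w)$ and $y_i=s\rho(1,-w)$, where $\rho,s>0$ and $\|w\|=1$.*

(c) *$R_\varepsilon(x)=r$ if and only if $(x-r,F_\varepsilon(x)-r)$ is complementary.*

(d) *$\|R_\varepsilon(x)\|\le3\,\Psi_\varepsilon(x)^{1/2}$.*

The following proposition is not new. It gives the qualitative conclusions of [10] without Condition A.

**Proposition 2.1.** *Let $F$ be continuous with the Cartesian $P_0$-property.*

(a) *For each $\varepsilon>0$, SOCCP($F_\varepsilon$) has exactly one solution $x(\varepsilon)$.*

(b) *If $\mathcal S^*$ is nonempty and bounded, $0<\varepsilon_k\to0$ and $\Psi_{\varepsilon_k}(x^k)\to0$, then $\operatorname{dist}(x^k,\mathcal S^*)\to0$.*

**Proof.** Part (a) is a case of [6, Theorem 3.5.15]. For (b) we use the univalence argument of [6,11].

Apply (a) to the mapping $z\mapsto F(z+r)+(\varepsilon-1)r$. By Property 2.1(c), the equation $R_\varepsilon(x)=r$ has exactly one solution for each $r$. By invariance of domain, $R_\varepsilon$ is a homeomorphism of $\mathbb R^n$.

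Fix $\eta>0$ and put $\Omega=\{x:\operatorname{dist}(x,\mathcal S^*)<\eta\}$ and $c=\min_{\partial\Omega}\|R_0\|>0$. The set $\{x:\|R_\varepsilon(x)\|<c/2\}$ is connected. Since $\|R_\varepsilon(x)-R_0(x)\|\le\varepsilon\|x\|$, for small $\varepsilon$ this set meets $\mathcal S^*$ and misses $\partial\Omega$. Hence it lies in $\Omega$, and Property 2.1(d) gives $x^k\in\Omega$ for large $k$. □

We call a continuous mapping $F$ *piecewise affine* if $\mathbb R^n$ is a finite union of polyhedra with nonempty interior on each of which $F$ is affine. Our second class of mappings is defined as follows.

**Condition B.** $F$ is real analytic, and for each $\bar x\in\mathcal S^*$ the matrix $F'(\bar x)+E$ has the Cartesian $P_0$-property for all sufficiently small $E$ in
$$\mathcal V:=\operatorname{span}\{F'(x)-F'(x'):x,x'\in\mathbb R^n\}.$$

This condition allows singular Jacobians and nonisolated solutions. It holds for $F(x)=Mx+q+A^{\rm T}g(Ax)$ when $M$ is positive semidefinite, $A$ is any matrix, and $g$ is analytic with positive definite Jacobians. Indeed, every small $E\in\mathcal V$ is then of the form $A^{\rm T}DA$ with $D$ small. It also holds for the triangular mappings
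$$F_i(x)=G_i(x_i)+H_i(x_1,\dots,x_{i-1}),$$
where each $G_i$ has the form just described and the $H_i$ are arbitrary analytic mappings.

By a *series* we mean a sum $f(\varepsilon)=\sum_r f_r\varepsilon^r$ that converges for small $\varepsilon>0$, has real scalar or vector coefficients, and has exponents in $N^{-1}\mathbb Z$ bounded below, for some positive integer $N$. The *exponents of $f$* are the $r$ with $f_r\ne0$, and the least of them is $\operatorname{ord}f$. Scalar series form a field, and a nonzero one has constant sign for small $\varepsilon$.

**Lemma 2.1.** *Let $F$ have the Cartesian $P_0$-property and be piecewise affine or real analytic. If $x(\varepsilon)$ is bounded as $\varepsilon\downarrow0$, then it is a series and converges to a point $\bar x\in\mathcal S^*$.*

**Proof.** Over a small interval $(0,\delta]$, the graph of $x(\cdot)$ is a bounded semianalytic set. Each coordinate is thus a bounded, globally subanalytic function of $\varepsilon$. Near $0$, such a function is a convergent power series in $\varepsilon^{1/N}$ for some $N$ [4]. The limit solves (1) by continuity. □

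This standard argument gives no bound on $N$.

## 3. Expansion of regularized solutions

In this section $F$ has the Cartesian $P_0$-property and is piecewise affine or satisfies Condition B. We also assume that $x(\varepsilon)$ is bounded as $\varepsilon\downarrow0$, and we denote its limit by $\bar x$.

We first replace $F$ along the path by a holomorphic mapping $G$. Under Condition B, let $G$ be the holomorphic extension of $F$ to a ball around $\bar x$.

In the piecewise affine case, every affine function of $x(\varepsilon)$ has constant sign for small $\varepsilon$. One polyhedron therefore contains the whole tail of the path, and we let $G(x)=Mx+q$ be the corresponding piece. Since that polyhedron has interior points, $M$ has the Cartesian $P_0$-property. For the same reason, $M$ is positive semidefinite if $F$ is monotone.

In both cases
$$y(\varepsilon):=F_\varepsilon(x(\varepsilon))=G(x(\varepsilon))+\varepsilon x(\varepsilon)$$
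is a series. For a series $f$ and $\theta\in\mathbb R$, define its rotation by
$$f^\theta(\varepsilon):=\sum_r f_re^{\mathbf ir\theta}\varepsilon^r.$$
Rotation commutes with sums, products, quotients and substitution into convergent power series. In particular,

$$y^\theta=G(x^\theta)+\varepsilon e^{\mathbf i\theta}x^\theta. \tag{2}$$

The next lemma describes the quantities
$$D_i(\theta,\varepsilon):=-\langle\operatorname{Im}x_i^\theta(\varepsilon),\operatorname{Im}y_i^\theta(\varepsilon)\rangle.$$

**Lemma 3.1.** *There is a set $I\subseteq\{i:n_i\ge3\}$ such that $D_i\equiv0$ for $i\notin I$, while for $i\in I$*

$$D_i=\operatorname{Re}s_i^\theta\;|\rho_i^\theta|^2\,\|\operatorname{Im}w_i^\theta\|^2. \tag{3}$$

*Here $s_i$ and $\rho_i$ are positive series, and $w_i$ is a nonconstant series of unit vectors.*

**Proof.** If $x_i$ or $y_i$ is the zero series, then $D_i\equiv0$. Otherwise both are nonzero for small $\varepsilon$, and Property 2.1(b) gives
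$$x_i=\rho_i(1,w_i),\qquad y_i=s_i\rho_i(1,-w_i).$$
The functions $\rho_i,s_i,w_i$ are coordinates or quotients of coordinates, so they are series.

If $w_i$ is constant, the two imaginary parts are multiples of the orthogonal vectors $(1,w_i)$ and $(1,-w_i)$, and again $D_i\equiv0$. This always happens when $n_i=2$. Let $I$ consist of the remaining indices.

Fix $i\in I$, put $J=\operatorname{diag}(1,-1,\dots,-1)$, and write $x_i^\theta=u+\mathbf iv$. Rotating the identity $x_i^{\rm T}Jx_i=0$ gives
$$u^{\rm T}Ju=v^{\rm T}Jv,\qquad u^{\rm T}Jv=0.$$
Since $y_i^\theta=s_i^\theta Jx_i^\theta$, it follows that $D_i=-\operatorname{Re}s_i^\theta\;v^{\rm T}Jv$.

Rotating $w_i^{\rm T}w_i=1$ gives $\|\operatorname{Re}w_i^\theta\|^2-\|\operatorname{Im}w_i^\theta\|^2=1$. Hence
$$\begin{aligned}2v^{\rm T}Jv&=u^{\rm T}Ju+v^{\rm T}Jv\\&=|\rho_i^\theta|^2\big(1-\|\operatorname{Re}w_i^\theta\|^2-\|\operatorname{Im}w_i^\theta\|^2\big)=-2|\rho_i^\theta|^2\|\operatorname{Im}w_i^\theta\|^2,\end{aligned}$$
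which proves (3). □

Thus one scalar controls the sign of $D_i$, however large $n_i$ is. Put
$$z_i:=\operatorname{ord}s_i\qquad(i\in I).$$
These at most $\ell$ numbers control all exponents of the path.

**Proposition 3.1.** *Let $j$ be a positive integer with $\operatorname{dist}(jz_i,\mathbb Z)<1/4$ for all $i\in I$. Then every exponent of $x(\varepsilon)$ is an integer multiple of $1/(2j)$.*

**Proof.** Take $\theta=2\pi j$. For $i\in I$ we have $s_i^\theta=c_ie^{2\pi\mathbf ijz_i}\varepsilon^{z_i}(1+o(1))$ with $c_i>0$. So $\operatorname{Re}s_i^\theta>0$ for small $\varepsilon$, and Lemma 3.1 gives

$$D_i(\theta,\varepsilon)\ge0\qquad(i=1,\dots,m). \tag{4}$$

Write $x^\theta=u+\mathbf iv$. Since $e^{\mathbf i\theta}=1$ and $G(u)$ is real, (2) yields
$$\operatorname{Im}y^\theta=(A_\varepsilon+\varepsilon\,\mathrm{Id})v,\qquad A_\varepsilon:=\int_0^1\operatorname{Re}G'(u+\mathbf itv)\,dt.$$

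We claim that $A_\varepsilon$ has the Cartesian $P_0$-property for small $\varepsilon$. In the piecewise affine case, $A_\varepsilon=M$. Under Condition B, let $\Lambda$ be any real linear functional on matrices that vanishes on $\mathcal V$, extended complex linearly. The holomorphic function $\Lambda(G'(\cdot)-F'(\bar x))$ vanishes at real points, so it vanishes identically. Therefore $A_\varepsilon-F'(\bar x)\in\mathcal V$. This difference tends to zero with $\varepsilon$, and the claim follows.

If $v\neq0$, the claim provides an index $i$ with $v_i\ne0$ and
$$-D_i=\langle v_i,(A_\varepsilon v)_i\rangle+\varepsilon\|v_i\|^2>0,$$
contrary to (4). Hence $\operatorname{Im}x^\theta(\varepsilon)=0$ for all small $\varepsilon$. This means that $\sin(2\pi jr)=0$ for every exponent $r$ of $x$. □

We can now prove the first main result.

**Theorem 3.1.** *Let $F$ have the Cartesian $P_0$-property, and let $F$ be piecewise affine or satisfy Condition B. Suppose that $\mathcal S^*$ is nonempty and bounded or, more generally, that $x(\varepsilon)$ is bounded as $\varepsilon\downarrow0$. Then there are $\bar x\in\mathcal S^*$ and a positive integer $N\le2\cdot4^\ell$ such that*
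$$x(\varepsilon)=\bar x+\sum_{k\ge1}X_k\,\varepsilon^{k/N}\qquad(X_k\in\mathbb R^n)$$
*for all small $\varepsilon>0$. In particular,*
$$\|x(\varepsilon)-\bar x\|=O\big(\varepsilon^{1/(2\cdot4^\ell)}\big).$$

**Proof.** If $\mathcal S^*$ is nonempty and bounded, the path is bounded as $\varepsilon\downarrow0$ by Proposition 2.1(b). Thus Lemma 2.1 and Proposition 3.1 apply.

We use Dirichlet's pigeonhole argument. Divide $[0,1)^I$ into $4^{|I|}\le4^\ell$ half-open cubes of side $1/4$. Among the points $(kz_i\bmod1)_{i\in I}$ with $k=0,1,\dots,4^\ell$, two lie in the same cube. The difference $j$ of their indices satisfies $1\le j\le4^\ell$ and $\operatorname{dist}(jz_i,\mathbb Z)<1/4$ for all $i\in I$. Proposition 3.1 gives the expansion with $N=2j$. □

## 4. Worst-case behaviour of the solution path

For monotone mappings we may add the quantities $D_i$ and use every angle $\theta$. This determines the optimal exponent.

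**Theorem 4.1.** *Let $\ell\ge1$, let $F$ be monotone and piecewise affine, and let $\mathcal S^*\ne\emptyset$. If $\bar x$ is the solution of least norm, then*

$$\|x(\varepsilon)-\bar x\|=O\big(\varepsilon^{1/(2^{\ell+2}-4)}\big). \tag{5}$$

*For every $\ell\ge1$ this exponent is optimal, even when $F$ is the gradient of a convex quadratic function.*

**Proof.** We begin with the classical Tikhonov estimate. For $x^*\in\mathcal S^*$, monotonicity and Property 2.1(a) give $\langle x(\varepsilon)-x^*,x(\varepsilon)\rangle\le0$, that is,

$$\|x(\varepsilon)-x^*\|^2\le\|x^*\|^2-\|x(\varepsilon)\|^2. \tag{6}$$

So the path is bounded, Section 3 applies, and the limit is the least-norm solution $\bar x$.

Assume that $x-\bar x$ is not the zero series, and put
$$\gamma:=\operatorname{ord}(x-\bar x),\qquad\omega:=\operatorname{ord}(\|\bar x\|^2-\|x\|^2),\qquad W:=1+\omega.$$
By (6), $0<\omega\le2\gamma$. If $\omega\ge1/(2^{\ell+1}-2)$, then (5) follows. We may therefore assume the opposite inequality, which gives

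$$\omega<\tfrac12,\qquad W>(2^{\ell+1}-1)\omega. \tag{7}$$

*Step 1: a trigonometric identity.* Let $B$ be the square root of $(M+M^{\rm T})/2$, and write $x^\theta=u+\mathbf iv$. Take imaginary parts in (2), and then the inner product with $v$. This gives

$$-\varepsilon\sin\theta\,\langle u,v\rangle=\|Bv\|^2+\varepsilon\cos\theta\,\|v\|^2+\sum_{i\in I}D_i. \tag{8}$$

Note that $2\langle u,v\rangle=\operatorname{Im}(\|x\|^2)^\theta$. Put $\beta=\operatorname{ord}B(x-\bar x)$ and $\kappa_i=\operatorname{ord}(w_i-w_i(0))$, which are positive. If $B(x-\bar x)$ is the zero series, we omit the term $\|Bv\|^2$.

For each fixed $\theta$, every term of (8) has the form $g(\theta)\varepsilon^p+o(\varepsilon^p)$, where $p$ does not depend on $\theta$:

| Term | $g(\theta)$, up to a positive constant | $p$ |
|---|---|---|
| left side | $\sin\theta\,\sin\omega\theta$ | $W$ |
| $\Vert Bv\Vert^2$ | $\sin^2\beta\theta$ | $2\beta$ |
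| $\varepsilon\cos\theta\,\Vert v\Vert^2$ | $\cos\theta\,\sin^2\gamma\theta$ | $1+2\gamma$ |
| $D_i$ | $\cos z_i\theta\,\sin^2\kappa_i\theta$ | $z_i+2\operatorname{ord}\rho_i+2\kappa_i$ |

All these functions $g$ are positive for small $\theta>0$, so the leading terms on the right cannot cancel there. Hence the least $p$ on the right equals $W$. Comparing the coefficients of $\varepsilon^W$ gives, for all real $\theta$,
$$\sin\theta\sin\omega\theta=\sum_{(z,h)}a_{z,h}\cos z\theta\,\sin^2(h\theta/2),\qquad a_{z,h}>0.$$
The sum runs over a list of pairs with $z\ge0$ and $h>0$. This list consists of

- possibly the pair $(0,W)$, which comes from $\|Bv\|^2$;
- the pair $(1,\omega)$, which comes from $\varepsilon\cos\theta\|v\|^2$ and is included exactly when $\omega=2\gamma$;
- at most one pair $(|z_i|,2\kappa_i)$ for each $i\in I$.

By the product formulas,

$$2\cos(1-\omega)\theta-2\cos W\theta=\sum_{(z,h)}a_{z,h}\big[2\cos z\theta-\cos(z-h)\theta-\cos(z+h)\theta\big]. \tag{9}$$

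Call $z$ the *centre* of the pair $(z,h)$, and call $|z-h|$ and $z+h$ its *ends*. The functions $\cos\lambda\theta$ with $\lambda\ge0$ are linearly independent. The signs in (9) therefore give the first two of the following facts.

(i) The number $1-\omega$ is a centre.

(ii) Every end other than $W$ is a centre.

(iii) Every pair satisfies $z+h\le W$.

For (iii), the largest end exceeds all centres, so it equals $W$ by (ii).

*Step 2: a chain of centres.* Put $\zeta_1=1-\omega$. Given a centre $\zeta_k>0$, choose a pair $(\zeta_k,h_k)$ in the list and set $\zeta_{k+1}=\zeta_k-h_k$. If $\zeta_{k+1}>0$, it is again a centre by (ii).

Distinct centres in $(0,1)$ come from distinct indices in $I$. Hence the construction stops with $\zeta_{p+1}\le0$ for some $p\le\ell$.

By (iii), $e_k:=W-\zeta_k-h_k\ge0$. We have $W-\zeta_1=2\omega$ and $W-\zeta_{k+1}=2(W-\zeta_k)-e_k$. Together with (7), this gives
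$$(2^{\ell+1}-1)\omega<W\le W-\zeta_{p+1}=2^{p+1}\omega-\sum_{k=1}^p2^{p-k}e_k.$$
It follows that $p=\ell$ and that $e_k<\omega$ for all $k$. Consequently $|I|=\ell$, the numbers $|z_i|$ are exactly $\zeta_1,\dots,\zeta_\ell$, and every centre belongs to $\{0,\zeta_\ell,\dots,\zeta_1,1\}$.

The end $\zeta_k+h_k=W-e_k$ exceeds $1$, so it is not a centre. By (ii), $e_k=0$. Thus
$$\zeta_k=W-2^k\omega\qquad(k=1,\dots,\ell+1).$$
By (7), $|\zeta_{\ell+1}|<\omega<\zeta_\ell$. The end $|\zeta_{\ell+1}|$ is a centre by (ii), so it must be $0$. We conclude that
$$\omega=\frac1{2^{\ell+1}-1}.$$

*Step 3: conclusion.* All ends now lie in $\{W,\zeta_1,\dots,\zeta_{\ell+1}\}$, and none equals $1$. If the pair $(1,\omega)$ were in the list, $\cos\theta$ would have a positive coefficient on the right of (9) and coefficient zero on the left. So this pair is absent, and $\gamma>\omega/2$.

The integer $j=1/\omega$ satisfies $jz_i\in\mathbb Z$ for all $i\in I$. By Proposition 3.1, $\gamma$ is an integer multiple of $\omega/2$. Hence
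$$\gamma\ge\omega\ge\frac1{2^{\ell+2}-4},$$
which proves (5). Optimality is shown in Example 4.1. □

In the next two examples, an orthogonal change of coordinates identifies $\mathcal K^3$ with
$$Q=\{(a,b,c):a,c\ge0,\ 2ac\ge b^2\}.$$
We take $\mathcal K=\mathbb R_+\times Q^\ell$, with variables $t$ and $(a_k,b_k,c_k)$ for $k=1,\dots,\ell$. The first example adapts the repeated squaring used for error bounds in [8,12].

**Example 4.1.** Let $F=\nabla f$, where
$$2f=(t+b_1-1)^2+\sum_{k<\ell}\big[(a_k-1)^2+(c_k-b_{k+1})^2\big]+c_\ell^2.$$
The solutions are the zeros of $f$ in $\mathcal K$. They have $t=1$, all $b_k=c_k=0$, $a_k=1$ for $k<\ell$, and $a_\ell\ge0$ arbitrary. At $\bar x$ we have $a_\ell=0$. The point $x(\varepsilon)$ minimizes
$$E:=f+\tfrac\varepsilon2(\|x\|^2-\|\bar x\|^2)$$
over $\mathcal K$.

Put $h=\varepsilon^{1/(2^{\ell+1}-2)}$, and consider the point with $t=1-h$, $b_k=h^{2^{k-1}}$ for all $k$, and
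$$(a_k,c_k)=(1,b_k^2)\quad(k<\ell),\qquad(a_\ell,c_\ell)=\big(\tfrac12\sqrt h,\sqrt{\varepsilon h}\big).$$
It lies in $\mathcal K$ for small $\varepsilon$ and has $E=-(3/8+o(1))\varepsilon h$.

On the other hand, for a constant $C$ and every $x$,
$$\tfrac12(\|x\|^2-\|\bar x\|^2)\ge\langle\bar x,x-\bar x\rangle\ge-b_1-C\sqrt f.$$
Hence $E\ge f/2-\varepsilon b_1-C^2\varepsilon^2/2$. Since $\varepsilon=o(h)$, the minimizer $x(\varepsilon)$ satisfies $f/2+\varepsilon h/4\le\varepsilon b_1$ for small $\varepsilon$. Therefore
$$b_1\ge h/4,\qquad\sqrt f\le\sqrt{2\varepsilon b_1}=O\big(b_1^{\,2^\ell-1/2}\big).$$

Along the path, $b_1\to0$ and $a_k\to1$ for $k<\ell$. The cone constraints thus give $b_{k+1}\ge b_k^2/3-\sqrt{2f}$ for $k<\ell$. By induction, $b_k\ge\eta\, b_1^{\,2^{k-1}}$ for all $k\le\ell$ and some $\eta>0$.

Finally, $c_\ell\le\sqrt{2f}$, so there are $\eta',\eta''>0$ with
$$\|x(\varepsilon)-\bar x\|\ge a_\ell\ge\frac{b_\ell^2}{2c_\ell}\ge\eta'\sqrt{b_1}\ge\eta''\varepsilon^{1/(2^{\ell+2}-4)}.$$
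This proves optimality in Theorem 4.1. Adding $\frac12\max(a_\ell-1,0)^2$ to $f$ gives a piecewise affine example with bounded $\mathcal S^*$ and the same path for small $\varepsilon$.

Without monotonicity, convergence can be slower.

**Example 4.2.** Put $b_0:=1-t$. Let $F$ have first component $t-1$, followed by the blocks
$$(a_k-1,\ -b_{k-1},\ c_k),\qquad k=1,\dots,\ell.$$
This mapping is affine and triangular. Solving the blocks in order shows that the only solution $\bar x$ has $t=1$ and $(a_k,b_k,c_k)=(1,0,0)$. By Proposition 2.1, $x(\varepsilon)\to\bar x$.

On the path, $b_0=\varepsilon/(1+\varepsilon)$. Suppose that $b_{k-1}$ is asymptotic to a positive multiple of $\varepsilon^{3^{1-k}}$. The block of $F_\varepsilon$ with index $k$ is
$$\big((1+\varepsilon)a_k-1,\ \varepsilon b_k-b_{k-1},\ (1+\varepsilon)c_k\big).$$
It is nonzero, since otherwise we would get $c_k=0$, then $b_k=0$, and then $b_{k-1}=0$. By Property 2.1(b), it equals $s(c_k,-b_k,a_k)$ for some $s>0$, and $2a_kc_k=b_k^2$. Eliminating $s$ and $c_k$ gives
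$$b_{k-1}=\varepsilon b_k+\frac{(1+\varepsilon)b_k^3}{2a_k^2}.$$
Since $\varepsilon b_k=o(b_{k-1})$, we obtain $b_k\sim(2b_{k-1})^{1/3}$. By induction, for some $\eta>0$ and all small $\varepsilon$,
$$\operatorname{dist}(x(\varepsilon),\mathcal S^*)\ge b_\ell\ge\eta\,\varepsilon^{3^{-\ell}}.$$
Thus the exponential dependence on $\ell$ in Theorem 3.1 is necessary. Since $3^\ell>2^{\ell+2}-4$ for $\ell\ge4$, Theorem 4.1 does not extend to the Cartesian $P_0$ class.

The next example shows that the problems in Theorem 3.1 have no dimension-free error bound.

**Example 4.3.** Fix $d\ge1$. The variables are scalars $t,u_1,\dots,u_d$, one block $(p,p_0,\dots,p_d)\in\mathcal K^{d+2}$, and scalars $v_0,\dots,v_d$. Thus $\ell=1$. Put $u_0=1$, $u_{d+1}=0$ and $g(s)=\max(s-1,0)$. Let the components of $F$ be, in the same order,
$$g(t),\qquad g(u_j),\qquad(p+t,\,p_0-u_0,\dots,p_d-u_d),\qquad g(v_j)+p_j-u_{j+1}.$$
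This mapping is triangular and piecewise affine. Solving the blocks in order shows that $\mathcal S^*$ is nonempty and bounded.

At a solution, the cone block is the projection of $(-t,u_0,\dots,u_d)$ onto $\mathcal K^{d+2}$. Hence $p_j=\mu u_j$ for all $j$ and some $\mu$. If all $v_j\in(0,1)$, then $u_{j+1}=\mu u_j$ for $0\le j\le d$. This forces $\mu^{d+1}=0$ and so $u_1=0$.

Now let $0<\lambda<1/2$. For $0\le j\le d$, take $u_j=\lambda^j$, $p_j=\lambda^{j+1}$ and $v_j=1/2$. With $\sigma=\|(u_0,\dots,u_d)\|$, take $p=\lambda\sigma$ and $t=(1-2\lambda)\sigma\in(0,1)$. All blocks except that of $v_d$ are complementary, and
$$\|R_0(x)\|=\lambda^{d+1},\qquad\operatorname{dist}(x,\mathcal S^*)\ge\lambda.$$
An error bound on bounded sets therefore has exponent at most $1/(d+1)$. By Theorem 3.1, the regularization path converges with exponent at least $1/8$ for every $d$.

Condition B cannot simply be omitted for analytic mappings. For $\mathcal K=\mathbb R_+$ and $F(x)=(x-1)^d$ with $d$ odd, one has $1-x(\varepsilon)\sim\varepsilon^{1/d}$. Without analyticity, even the limit may fail to exist.

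**Example 4.4.** Let $\mathcal K=\mathbb R^2_+$, $s=x_1+x_2-1$ and $F(x)=(f_1(s),f_2(s))$, where $f_1(0)=f_2(0)=0$ and
$$f_2(s)=\operatorname{sgn}(s)\,e^{-1/s^2},\qquad f_1(s)=\big(2+\sin(1/s^2)\big)f_2(s)\qquad(s\ne0).$$
Both functions are $C^\infty$. They are increasing, because $e^{-t}$ and $e^{-t}(2+\sin t)$ decrease in $t$.

If $x\neq x'$ and $s\ge s'$, then $x_i>x_i'$ for some $i$, and $f_i(s)\ge f_i(s')$. So $F$ has the Cartesian $P_0$-property. The solution set is the segment $\{x\ge0:s=0\}$. Condition A is automatic on the orthant, as noted in [10, Section 3], so all hypotheses of [10, Theorem 4.2] hold.

For $s\in(-1,0)$, put $\varepsilon=-(f_1(s)+f_2(s))/(1+s)>0$. The point with coordinates $x_i=-f_i(s)/\varepsilon>0$ satisfies $x_1+x_2-1=s$ and $F_\varepsilon(x)=0$. It is therefore $x(\varepsilon)$. As $s\uparrow0$ we have $\varepsilon\to0$, while
$$x_2(\varepsilon)=\frac{1+s}{3+\sin(1/s^2)}$$
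accumulates at every point of $[1/4,1/2]$. The path is bounded and has no limit, so the last question of [10, Section 7] has a negative answer.

## 5. Convergence rate of the inexact regularization method

Algorithm 5.1 of [10] chooses positive numbers $\varepsilon_k\to0$ and $\tau_k\to0$ and computes points $x^k$ with

$$\Psi_{\varepsilon_k}(x^k)\le\tau_k. \tag{10}$$

To transfer our rates, we estimate the distance from $x^k$ to $x(\varepsilon_k)$. The proof is a quantitative form of the splitting into bounded and unbounded blocks used in [5,10].

**Lemma 5.1.** *Let $F$ be continuous with the Cartesian $P_0$-property, and let $0<\varepsilon\le1$. Suppose that $F$ has Lipschitz constant $L$ on a product of balls $B_i\subset\mathbb R^{n_i}$ that contains $x$, $x-R_\varepsilon(x)$ and $x(\varepsilon)$. Then*
$$\|x-x(\varepsilon)\|\le C\varepsilon^{-m}\|R_\varepsilon(x)\|,$$
*where $C$ depends only on $L$ and $m$.*

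**Proof.** Put $r=R_\varepsilon(x)$, $z=x-r$, $z'=x(\varepsilon)$, $d_i=\|z_i-z_i'\|$ and $\delta=(L+2)\|r\|$. The pair $(z,F_\varepsilon(x)-r)$ is complementary, and its second member lies within $\delta$ of $F_\varepsilon(z)$. Property 2.1(a) gives

$$\langle z_i-z_i',F_i(z)-F_i(z')\rangle+\varepsilon d_i^2\le\delta d_i\qquad(i=1,\dots,m). \tag{11}$$

Number the blocks so that $d_1\le\dots\le d_m$, and fix $k$ with $d_k>0$. Let $z''$ agree with $z$ in the blocks $i<k$ and with $z'$ in the others. The Cartesian $P_0$-property, applied to $z$ and $z''$, yields an index $\nu\ge k$ with
$$\langle z_\nu-z_\nu',F_\nu(z)-F_\nu(z'')\rangle\ge0.$$
Also $\|F(z'')-F(z')\|\le L(d_1+\dots+d_{k-1})$. Using (11) with $i=\nu$, we obtain
$$\varepsilon d_k\le\varepsilon d_\nu\le\delta+L(d_1+\dots+d_{k-1}).$$
This bound on $\varepsilon d_k$ is trivial when $d_k=0$. By induction, $d_k\le(1+L)^{k-1}\delta\varepsilon^{-k}$ for all $k$. The result follows from $\|x-x(\varepsilon)\|\le\|r\|+\sum_kd_k$. □

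**Theorem 5.1.** *Let $F$ be locally Lipschitz with the Cartesian $P_0$-property, and let $\mathcal S^*$ be nonempty and bounded. Let $\{x^k\}$ satisfy (10) with $0<\varepsilon_k\to0$ and $\tau_k\to0$.*

(a) *We have $\|x^k-x(\varepsilon_k)\|=O(\varepsilon_k^{-m}\sqrt{\tau_k})$.*

(b) *If $F$ is piecewise affine or satisfies Condition B, then the limit $\bar x\in\mathcal S^*$ of the path satisfies*
$$\|x^k-\bar x\|=O\big(\varepsilon_k^{\gamma}+\varepsilon_k^{-m}\sqrt{\tau_k}\big),\qquad\gamma=\frac1{2\cdot4^\ell}.$$
*If $F$ is monotone and piecewise affine and $\ell\ge1$, one may take $\gamma=1/(2^{\ell+2}-4)$.*

*In the setting of (b), the whole sequence converges to $\bar x$ when $\tau_k=o(\varepsilon_k^{2m})$, and $\|x^k-\bar x\|=O(\varepsilon_k^\gamma)$ when $\tau_k=O(\varepsilon_k^{2m+2\gamma})$.*

**Proof.** By Proposition 2.1(b), the sequences $\{x^k\}$ and $\{x(\varepsilon_k)\}$ are bounded. By Property 2.1(d), $\|R_{\varepsilon_k}(x^k)\|\le3\sqrt{\tau_k}$. Hence Lemma 5.1 applies for large $k$ with one fixed product of balls, which proves (a). Part (b) follows from (a) and Theorems 3.1 and 4.1. □

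The condition $\tau_k=o(\varepsilon_k^{2m})$ cannot be relaxed to $\tau_k=O(\varepsilon_k^{2m})$.

**Example 5.1.** Let $\mathcal K=\mathbb R^m_+$ and $F_i(x)=\max(x_i-1,0)-x_{i-1}$, with $x_0:=0$. This mapping is triangular and piecewise affine, and $x(\varepsilon)=0$ for all $\varepsilon$. The solution set contains $0$ and is bounded, since every solution has $0\le x_i\le1+x_{i-1}$.

For $\varepsilon\le1$, the point $p(\varepsilon)=(\varepsilon^{m-1},\dots,\varepsilon,1)$ satisfies $F_\varepsilon(p(\varepsilon))=(\varepsilon^m,0,\dots,0)$. Since $|\phi_{\rm FB}(a,b)|\le\min(a,b)$ for $a,b\ge0$, we get $\Psi_\varepsilon(p(\varepsilon))\le\varepsilon^{2m}/2$. A sequence alternating between $0$ and $p(\varepsilon_k)$ thus satisfies (10) with $\tau_k=\varepsilon_k^{2m}$ and does not converge.

## 6. Conclusions

For Cartesian $P_0$ mappings that are piecewise affine or satisfy Condition B, we have shown that a bounded regularization path converges with an exponent controlled by the number $\ell$ of nonpolyhedral cones alone. In the monotone piecewise affine case with $\ell\ge1$, the optimal exponent is $1/(2^{\ell+2}-4)$. When the solution set is nonempty and bounded, both rates pass to the inexact algorithm under explicit tolerances. For general smooth mappings, convergence of the path fails.

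Two questions remain. First, we have not determined the optimal exponent for the nonmonotone class: Theorem 3.1 and Example 4.2 only place it between $1/(2\cdot4^\ell)$ and $3^{-\ell}$. Second, Lemma 3.1 uses the fact that complementary boundary vectors of a second-order cone are linked by one scalar. It would be useful to find a substitute for this fact over positive semidefinite cones.
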